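# AN EXPONENTIAL LAW OF SENSOR REUSE FOR SEQUENTIAL ROBUST TENSOR SAMPLING UNDER A COMMON LEVERAGE BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the factors of a tensor model drift, the sampling design must eventually change, and each change moves a sensor. We study how many changes are needed. For one mode with latent dimension $K$ and budget $L\ge CK$, we give a randomized sampler that returns a well-conditioned weighted design with probability one. It supports reconstruction with expected squared error within a factor $1+O(K/L)$ of the best approximation error. For two tasks chosen independently of the random seed, with projectors $P,P'$ and leverage scores $\ell,\ell'$, the expected number of changed sensors is

$$O(L/K)\,\|\ell-\ell'\|_1+O(e^{-cL/K})\,\|P-P'\|_1 .$$

The first term can be removed when the tasks share a known leverage upper bound of total mass $O(K)$, as incoherent factors do. Lower bounds show that both coefficients are optimal, up to constant factors and the value of $c$. Under a common leverage bound, the result extends to Cartesian tensor designs that serve $J$ scenarios at once with budget $O(K\log 2J)$ per mode. Reconstruction weights are recomputed for each task, and the universal constants are large.

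## 1 INTRODUCTION

Kronecker-structured sampling observes a tensor on a Cartesian grid, with one set of sensors for each mode (Ortiz-Jiménez et al., 2019). A good grid depends on the factor matrices. These change across spectral bands, time windows, and calibration states, and they may be known only up to a list of scenarios.

Anonymous (2026) formulates this as sequential robust tensor sampling and asks when a stored solution survives a change of task. That work certifies Frank-Wolfe stationarity of a relaxed frame potential under local regularity conditions. It does not bound the reconstruction error or the change in the discrete design. We ask the reuse question about the sensors themselves: how many must move if every task is to be reconstructed nearly optimally?

Two classical regimes frame the problem. With $O(K\log K)$ sensors, independent sampling succeeds with high probability and looks only at leverage scores. With $O(K)$ sensors, barrier methods succeed, but every choice depends on the whole subspace and on all earlier choices. Their standard analyses allow a small perturbation to replace the entire design. We show that such cascades can be prevented, and that the remaining dependence on the subspace decays exponentially in the oversampling ratio.

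Our contributions, for tasks chosen independently of the seed, are:

1. **An exponential reuse bound.** Our design is the union of a base, which depends only on leverage bounds, and a patch. It gives a two-sided spectral approximation for every seed. At fixed accuracy, the patch is Lipschitz in the trace norm, with a constant that is exponentially small in the oversampling ratio and independent of all dimensions.
2. **Robust tensor guarantees.** Under a leverage bound of mass $\kappa$ shared by $J$ scenarios, a hard budget $O(\kappa\log 2J)$ per mode gives conditioning, reconstruction, and reuse guarantees together. No regularity condition or stored history is needed.
3. **Lower bounds.** No online rule improves the exponential rate beyond its constant. The leverage term is necessary for linear reconstruction at the stated accuracy. Deterministic rules can be forced to pay a factor $\Omega(\sqrt{N/L})$, where $N$ is the number of candidate rows.

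## 2 RELATED WORK

Frame potential methods design a tensor sampler for one fixed instance (Ortiz-Jiménez et al., 2019; Li et al., 2026). For a single subspace, leverage sampling gives spectral approximation and near-optimal least squares with $O(K\log K)$ rows (Spielman & Srivastava, 2011; Cohen & Migliorati, 2017). The barrier method removes the logarithm (Batson et al., 2012), and its randomized forms attain excess error $O(K/L)$ (Lee & Sun, 2018; Chen & Price, 2019; Dolbeault & Chkifa, 2023). For fixed scenarios, logarithmic dependence on $J$ can also be derived from higher-rank Kadison-Singer bounds (Kathuria, 2026). We do not claim these static sample sizes as new.

Arras et al. (2019) recycle samples along nested spaces with logarithmic oversampling. Yin & Schaposnik (2026) study how far D-optimal placements move in a graph when the projector is perturbed. Kumabe & Yoshida (2023) develop Lipschitz continuity under shared randomness for graph algorithms, and we use that notion of stability. Our bound covers arbitrary changes of subspace at linear budget and improves exponentially as the budget grows.

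Several ingredients are borrowed. Our basic pass modifies the online barrier sampler of Cohen et al. (2016). Randomly shifted geometric grids are a standard stabilizing device. The induction follows the pattern of path coupling (Bubley & Dyer, 1997), and its reduction to ordered matrices was suggested by stochastic domination for determinantal measures (Lyons, 2003). The estimator ends with a control variate step, as in Krieg (2019). The new steps are a potential that pays for all later effects of a changed decision, and a vote among independent passes that makes changes exponentially rare.

## 3 SEQUENTIAL ROBUST TENSOR SAMPLING

### 3.1 Sampling model

Task $s$ has $J$ scenarios and $R$ modes. Let $P_{s,j}^{(r)}$ be the orthogonal projector onto the column space of the $N_r\times K_r$ factor for scenario $j$ and mode $r$. The model space of that scenario is the range of $P_{s,j}=\bigotimes_rP_{s,j}^{(r)}$. A design consists of sets $I_s^{(r)}\subseteq[N_r]$ of size at most $L_r$, and it observes a tensor on their Cartesian product.

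The cost of passing from task $s$ to task $t$ is $\sum_r|I_s^{(r)}\triangle I_t^{(r)}|$. Weights used in reconstruction carry no cost and may depend on the scenario.

We write $\|\cdot\|_1$ for the $\ell_1$ norm of a vector and the trace norm of a matrix. For projectors of equal rank, $\|P-P'\|_1$ is twice the sum of the sines of the principal angles. Unmarked norms are Euclidean for vectors and tensors, and spectral for matrices.

### 3.2 Leverage profiles

A pair $(Q,\tau)$ is *admissible* if $0\preceq Q\preceq I$ and $\tau_i\ge Q_{ii}$ for all $i$. A *profile* for task $s$ and mode $r$ is a vector $\tau_s^{(r)}$ that is admissible with every $P_{s,j}^{(r)}$. Let $\kappa_r>0$ bound $\|\tau_s^{(r)}\|_1$ over all tasks.

With one scenario, the leverage scores $\ell_i=P_{ii}$ form a profile with $\kappa_r=K_r$, so nothing is assumed. If all leverage scores are at most $\mu K_r/N_r$, one constant profile with $\kappa_r=\mu K_r$ serves every task and scenario.

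## 4 BASE-AND-PATCH SAMPLING

### 4.1 A stable barrier pass

Fix $\varepsilon\in(0,1/2]$ and set

$$\eta=\varepsilon/6,\qquad \gamma=\eta/10,\qquad \lambda=6/\eta,\qquad \beta=e^\lambda/\gamma,\qquad A=4\beta/\eta^2 .$$

At row $i$, write

$$M[b]=M-\frac{b\,Me_ie_i^\top M}{1+bM_{ii}}=M(I+b\,e_ie_i^\top M)^{-1}.$$

**Algorithm 1.** $\mathrm{Pass}(Q,\rho,\pi)$, with masses $\rho\in[0,1]^N$ and thresholds $\pi\in[0,\infty]^N$. The seed consists of independent uniform variables $\zeta_i,\xi_i\in[0,1)$.

Set $X_+=X_-=Q/\eta$. For $i=1,\dots,N$:

1. Let $a_i=(X_+)_{ii}+(X_-)_{ii}$. If $a_i=0$, set $w_i=\infty$ and $d_i=\theta_i=0$, and go to the next row.
2. Let $w_i$ be the largest number $e^{\lambda(k+\zeta_i)}$, $k\in\mathbb Z$, that is at most $\gamma/a_i$.
3. If $1/w_i>\pi_i$, *flag* the row by setting $\theta_i=1$ and $d_i=\rho_i$. Otherwise set $\theta_i=0$ and $d_i=w_i\lfloor\rho_i/w_i+\xi_i\rfloor$.
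4. For $\sigma=\pm$, replace $X_\sigma$ by $X_\sigma[\eta\rho_i+\sigma(d_i-\rho_i)]$.

Return $d$ and $\theta$.

The matrices $X_\pm$ encode the two barriers. The coarse grid in step 2 makes $w_i$ unlikely to react to a small change of state. A flagged row is credited with its mass without receiving a sensor.

### 4.2 Voting and patching

**Algorithm 2.** The input is an admissible pair $(Q,\tau)$ and an integer $n\ge1$. Let $m=\lceil n/\eta\rceil$. The $m+1$ passes below have independent seeds, and the same seeds are used for every input.

1. For $k=1,\dots,m$, compute $(d^{(k)},\theta^{(k)})=\mathrm{Pass}(Q,\mathbf 1,A\tau)$.
2. Let $\bar\theta=m^{-1}\sum_k\theta^{(k)}$ and $\rho_i=\max\{\bar\theta_i-2\eta,0\}$.
3. Compute $d^{(0)}$ from $\mathrm{Pass}(Q,\rho,\infty)$.
4. Return the base, patch, and weights
$$B(\tau)=\{i:\xi_i^{(k)}\ge1-A\tau_i\text{ for some }k\in[m]\},\qquad T(Q,\tau)=\operatorname{supp}d^{(0)},$$
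$$D=\operatorname{diag}\Big(d^{(0)}+\frac1m\sum_{k=1}^m(d^{(k)}-\theta^{(k)})\Big).$$

Discarding mass at most $2\eta$ from every row costs at most $2\eta$ in spectral norm. The patch therefore handles only rows flagged by unusually many passes. This is a scalar large deviation event, so its probability has no dimension factor.

Given an $N\times K$ factor of $Q$, Algorithm 2 uses $O(mNK^2)$ real operations, counting logarithms, exponentials, and floors.

## 5 THEORETICAL ANALYSIS

### 5.1 Spectral approximation and reuse

**Theorem 1.** *For $\varepsilon\in(0,1/2]$ there is $C_\varepsilon=e^{O(1/\varepsilon)}$ such that the following hold for all $N$, all $n\ge1$, and all fixed admissible pairs $(Q,\tau)$ and $(Q',\tau')$.*

*(a) For every seed, $D$ is nonnegative, is supported on $B(\tau)\cup T(Q,\tau)$, and satisfies $\|Q^{1/2}(D-I)Q^{1/2}\|\le\varepsilon$. Moreover, $\mathbb ED\preceq I$.*

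*(b) $B(0)=\varnothing$ and $\mathbb E|B(\tau)\triangle B(\tau')|\le C_\varepsilon n\|\tau-\tau'\|_1$.*

*(c) $T(0,\tau)=\varnothing$ and*

$$\mathbb E|T(Q,\tau)\triangle T(Q',\tau')|\le C_\varepsilon e^{-n}\big(\|Q-Q'\|_1+\|\tau-\tau'\|_1\big).$$

In particular, the base has expected size at most $C_\varepsilon n\|\tau\|_1$, and the patch has expected size at most $C_\varepsilon e^{-n}\operatorname{tr}Q$.

### 5.2 Sequential robust tensor guarantees

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. Suppose that $L_r\ge c^{-1}\kappa_r\log(2J)$ for all $r$, and that the tasks and profiles are fixed independently of the seed. A rule that uses only the current task, its profiles, and the seed returns, almost surely, sets with $|I_s^{(r)}|\le L_r$ such that:*

*(a) Every scenario has nonnegative weights on the grid for which the weighted sum of squared entries of each tensor $F$ in its model space lies in $[2^{-R}\|F\|^2,(3/2)^R\|F\|^2]$.*

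*(b) Every scenario $j$ has a linear estimator that reads only the grid and satisfies, for each fixed tensor $F$,*

$$\mathbb E\|F-\widehat F\|^2\le\prod_{r=1}^R\Big(1+\frac{C\kappa_r}{L_r}\Big)\|F-P_{s,j}F\|^2 .$$

*(c) For any two tasks $s,t$, any mode $r$, and any ordering of their scenarios,*

$$\mathbb E|I_s^{(r)}\triangle I_t^{(r)}|\le \frac{CL_r}{\kappa_r}\|\tau_s^{(r)}-\tau_t^{(r)}\|_1+Ce^{-cL_r/\kappa_r}\sum_{j=1}^J\|P_{s,j}^{(r)}-P_{t,j}^{(r)}\|_1. \tag{1}$$

The right side of (1) also bounds the probability that the stored set changes at all. It applies to every earlier task, so recurring regimes need no retrieval step. Summing over consecutive tasks bounds the total number of moves.

**Example 1 (Sliding scenario window).** In the hyperspectral protocol of Anonymous (2026), the scenarios come from the most recent bands, so each new task replaces one of them. Under a common profile, (1) gives $O(K_r/J)$ expected changes in mode $r$ at the smallest allowed budget. The new band may be otherwise unrelated to the earlier ones.

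### 5.3 Lower bounds

Take one mode and one scenario. An *online rule* sees rank-$K$ projectors $P_1,\dots,P_s$ and then selects a set $S_s$ of at most $L$ rows. We require only that no nonzero vector in the range of $P_s$ vanishes on $S_s$.

**Theorem 3.** *The following hold for every $s\ge2$.*

*(a) Let $K\ge4$, $K\mid N$, and $N\ge2L$. There is a random task sequence, independent of the rule and with all leverage scores equal to $K/N$, on which every randomized online rule has $\mathbb E|S_s\setminus S_{s-1}|\ge K\,16^{-L/K}$.*

*(b) Let $\delta\in(0,1]$, and let $N$ be large in terms of $K,L,\delta$. Suppose the rule supplies linear estimators that read only $S_s$, take values in the range of $P_s$, and satisfy $\mathbb E\|f-\widehat f\|^2\le(1+\delta)\|f-P_sf\|^2$ for every fixed $f$ and task sequence. Then $\mathbb E|S_s\setminus S_{s-1}|\ge K/(4\delta)$ on some random task sequence independent of the rule.*

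*(c) Let $K\mid N$ and $N>KL$. Every deterministic online rule has a task sequence with $|S_s\setminus S_{s-1}|\ge K$ and $\|P_s-P_{s-1}\|_1\le4K\sqrt{L/N}$.*

With leverage scores as profiles, both norms in (1) are at most $2K$. Part (a) therefore matches the exponential coefficient up to the value of $c$. Part (b), with $\delta=O(K/L)$, matches the coefficient $L/K$.

## 6 DISCUSSION AND CONCLUSIONS

For incoherent tasks and $L/K$ above a constant, the worst-case number of sensor changes per unit of trace-norm drift is $e^{-\Theta(L/K)}$. This law connects linear-size designs to the $K\log K$ regime, where a design can ignore the task.

The result has three limitations. First, $C_\varepsilon$ is exponential in $1/\varepsilon$ and is impractically large even at $\varepsilon=1/2$, so we do not recover the $\varepsilon^{-2}$ size of static sparsifiers. Second, the bounds count sensor changes and do not reduce solver work. Third, (1) does not cover tasks generated from earlier designs. The adversary in Theorem 3(c) works equally against a randomized rule whose designs it can see, so a closed-loop theory needs further assumptions.

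## A A SINGLE PASS

Fix a row with $a>0$, drop its index, and put $\nu=d-\rho$. Given the earlier rows, $\log w$ is uniform on an interval of length $\lambda$, and $1/(\beta a)<w\le\gamma/a$. Given also $w$, whether or not the row is flagged,

$$d\ge0,\qquad \mathbb E\nu=0,\qquad|\nu|\le w,\qquad\mathbb E\nu^2\le\rho w. \tag{2}$$

Let $0\le x\le a$, $b_0=\eta\rho$, and $b=b_0+\sigma\nu$. Since $|\nu|x\le\gamma$,

$$1+bx\ge(1-\gamma)(1+\eta\rho x)>0. \tag{3}$$

Take expectations in the identity

$$\frac b{1+bx}=\frac{b_0}{1+b_0x}+\frac{\sigma\nu}{(1+b_0x)^2}-\frac{x\nu^2}{(1+b_0x)^2(1+bx)}.$$

By (2), (3), and $\gamma=\eta/10\le1/120$,

$$\mathbb E\frac b{1+bx}\ge\Big(\eta-\frac\gamma{1-\gamma}\Big)\frac\rho{1+\eta\rho x}\ge\frac{8\eta}9\,\frac\rho{1+\eta\rho x}. \tag{4}$$

**Lemma 1.** *If $0\preceq Q\preceq I$, every pass satisfies $\|Q^{1/2}\operatorname{diag}(d-\rho)Q^{1/2}\|\le2\eta$. Also $\mathbb Ed_i\le\rho_i$ and $\mathbb Ea_i\le2Q_{ii}/\eta$.*

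*Proof.* Write $Q=UU^\top$, where $U$ has rows $u_i^\top$. By the Sherman-Morrison formula, before row $i$ we have $X_\sigma=UZ_\sigma^{-1}U^\top$, where

$$Z_\sigma=\eta I+\sum_{j<i}\big(\eta\rho_j+\sigma(d_j-\rho_j)\big)u_ju_j^\top .$$

By (3), each $Z_\sigma$ stays positive definite. In particular, $a_i=0$ only when $u_i=0$. At the end of the pass,

$$\pm U^\top\operatorname{diag}(d-\rho)U\prec\eta I+\eta U^\top U\preceq2\eta I.$$

Taking $U=Q^{1/2}$ gives the first claim. The second follows from (2). By (4), each update decreases $X_\sigma$ in conditional expectation in the Loewner order, which gives the third. □

Maintaining $Z_\sigma^{-1}$ in place of $X_\sigma$ gives the operation count in Section 4.2.

## B STABILITY OF A PASS

### B.1 Order and potential

Fix $\rho$ and $\pi$. A *state* is any pair $X=(X_+,X_-)$ of positive semidefinite matrices. We write $Y\preceq X$ when the inequality holds in both components. By (3), a pass can start at any row from any state.

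We use the following order property. If $0\preceq M'\preceq M$, then

$$0\preceq M'(I+HM')^{-1}\preceq M(I+HM)^{-1} \tag{5}$$

whenever $H\succeq0$, or $H=be_ie_i^\top$ with $1+bM_{ii}>0$. For invertible matrices, the map is $(M^{-1}+H)^{-1}$ and inversion reverses order. The general case follows by adding a small multiple of $I$ and passing to the limit.

Define

$$H_i=\eta\operatorname{diag}(0,\dots,0,\rho_i,\dots,\rho_N),\qquad\psi_i(M)=\log\det(I+H_iM),$$

with $H_{N+1}=0$, and let $\Psi_i(X)=\psi_i(X_+)+\psi_i(X_-)$. Each $\psi_i$ is nondecreasing in the Loewner order.

Put $G=M(I+H_iM)^{-1}$, so that $0\preceq G\preceq M$. We have

$$\det(I+H_{i+1}M[b])\,(1+bM_{ii})=\det\big(I+H_iM+(b-\eta\rho_i)e_ie_i^\top M\big).$$

The matrix determinant lemma then gives, whenever $1+bM_{ii}>0$,

$$\psi_{i+1}(M[b])=\psi_i(M)+\log\big(1+(b-\eta\rho_i)G_{ii}\big)-\log(1+bM_{ii}). \tag{6}$$

The matrix $M[b]$ is nonincreasing in $b$, and so is the left side of (6). The first logarithm is nondecreasing in $b$. Hence

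$$|\psi_{i+1}(M[b])-\psi_{i+1}(M[b'])|\le|\log(1+bM_{ii})-\log(1+b'M_{ii})|. \tag{7}$$

### B.2 The cost of a change of state

Start two passes at row $i$ from states $X$ and $Y$, using the same seed. Mark the variables of the second pass by primes, and define

$$c_j=\mathbf 1\{w_j\ne w_j'\}\min\Big\{1,\frac{\rho_j}{\min(w_j,w_j')}\Big\},\qquad\mathcal D_i(X,Y)=\mathbb E\sum_{j\ge i}c_j .$$

Any function of the form $\mathbf 1\{w\ne w'\}\max\{g(w),g(w')\}$ with $g\ge0$ satisfies the triangle inequality. Thus $\mathcal D_i$ is a pseudometric.

Equal values of $w_j$ give equal outputs at row $j$. The cost therefore controls the outputs in two ways:

- **Supports.** If $\pi=\infty$, then $\Pr(d_j\ne d_j')\le\mathbb Ec_j$. Indeed, both outputs vanish unless $\xi_j\ge1-\rho_j/\min(w_j,w_j')$, and $\xi_j$ is independent of $(w_j,w_j')$.
- **Flags.** If $\rho=\mathbf 1$, then $\min\{1,\pi_j\}|\theta_j-\theta_j'|\le c_j$. Indeed, different flags force $w_j\ne w_j'$ and $\pi_j<1/\min(w_j,w_j')$.

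**Lemma 2.** *If $X_\sigma$ and $Y_\sigma$ are comparable in the Loewner order for each $\sigma$, then*

$$\mathcal D_i(X,Y)\le2\beta\sum_\sigma|\psi_i(X_\sigma)-\psi_i(Y_\sigma)|.$$

*Proof.* We use backward induction on $i$. Both sides vanish at $i=N+1$. By passing through the componentwise smaller state, it suffices to treat $Y\preceq X$.

Drop the row index, and let $a\ge a'$ be the two scores. If $a=0$, neither the states nor their potentials change at this row, and the claim follows. Otherwise set

$$\Delta=\int_{a'}^a\frac{\rho\,dx}{1+\eta\rho x}.$$

Write $X^d$ for the state obtained from $X$ by updating with output $d$. By (3) and (5), $Y^d$ is defined and $Y^d\preceq X^d$. Later rows have independent seeds, so

$$\mathcal D_i(X,Y)\le\mathbb Ec_i+\mathbb E\mathcal D_{i+1}(X^d,Y^d)+\mathbb E\mathcal D_{i+1}(Y^d,Y^{d'}). \tag{8}$$

*The common update.* On $[0,a]$, the function $g\mapsto\mathbb E\log(1+\sigma\nu g)$ is concave and has derivative zero at the origin. It is therefore nonincreasing. By (5), the entry $G_{ii}$ for $X_\sigma$ is at least the one for $Y_\sigma$. Subtracting the two instances of (6) and applying (4) gives

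$$\mathbb E[\Psi_{i+1}(X^d)-\Psi_{i+1}(Y^d)]\le\Psi_i(X)-\Psi_i(Y)-\frac{8\eta}9\sum_\sigma\int_{(Y_\sigma)_{ii}}^{(X_\sigma)_{ii}}\frac{\rho\,dx}{1+\eta\rho x}.$$

The two intervals can be shifted to the right so that they tile $[a',a]$. The integrand is nonincreasing, so the sum is at least $\Delta$. By induction,

$$\mathbb E\mathcal D_{i+1}(X^d,Y^d)\le2\beta\big(\Psi_i(X)-\Psi_i(Y)\big)-\tfrac{16}9\beta\eta\Delta. \tag{9}$$

*The immediate cost.* Put $z=1/(\beta w)$. This variable has density $1/(\lambda z)$ on $[ae^{-\lambda},a)$. We have $w\le w'$, and $w\ne w'$ exactly when $e^\lambda wa'\le\gamma$, that is, when $z\ge a'$. On that event,

$$c_i=\min\{1,\beta\rho z\}\le\frac{2\beta\rho z}{1+\eta\rho z}.$$

Integrating gives

$$\mathbb Ec_i\le2\beta\Delta/\lambda=\tfrac13\beta\eta\Delta. \tag{10}$$

*The later cost.* The states $Y^d$ and $Y^{d'}$ coincide unless $z\ge a'>0$. They are comparable in each component. By induction, (7), and (3), on that event

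$$\mathcal D_{i+1}(Y^d,Y^{d'})\le2\beta\cdot\frac{2|d-d'|\,a'}{(1-\gamma)(1+\eta\rho a')}\le\frac{4\beta|d-d'|}{1-\gamma}\cdot\frac z{1+\eta\rho z}.$$

Given $z$, both outputs are nonnegative with mean $\rho$, so $\mathbb E[|d-d'|\mid z]\le2\rho$. Hence

$$\mathbb E\mathcal D_{i+1}(Y^d,Y^{d'})\le\frac{8\beta\Delta}{(1-\gamma)\lambda}\le\tfrac{13}9\beta\eta\Delta. \tag{11}$$

The negative term in (9) pays for (10) and (11). Substitution in (8) completes the induction. □

### B.3 Changes of input

**Lemma 3.** *Consider two passes with a common seed and with $0\preceq Q,Q'\preceq I$.*

*(i) If only the matrix differs, then $\mathbb E\sum_jc_j\le4\beta\operatorname{tr}\big(\operatorname{diag}(\rho)\,|Q-Q'|\big)$, where $|\cdot|$ is the matrix absolute value.*

*(ii) If $\pi=\infty$ and only the masses differ, then*
$$\mathbb E|\operatorname{supp}d\,\triangle\operatorname{supp}d'|\le\frac{12\beta}\eta\sum_iQ_{ii}|\rho_i-\rho_i'|.$$

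*(iii) If $\rho=\mathbf 1$ and only the thresholds differ, with $\pi_i'\ge\pi_i\ge Q_{ii}$ for all $i$, then*
$$\mathbb E\sum_jQ_{jj}|\theta_j-\theta_j'|\le\beta\|\pi-\pi'\|_1.$$

*Proof.* (i) Let $\bar Q=Q+(Q'-Q)_+$, using the positive part of a symmetric matrix. Then $\bar Q\succeq Q,Q'$ and $(\bar Q-Q)+(\bar Q-Q')=|Q-Q'|$. Concavity of $\log\det$ gives

$$\psi_1(\bar Q/\eta)-\psi_1(Q/\eta)\le\operatorname{tr}\big(\operatorname{diag}(\rho)(\bar Q-Q)\big),$$

and likewise for $Q'$. Apply Lemma 2 to both pairs and add.

(ii) By the triangle inequality, we may assume that only $\rho_i$ changes, by an amount $h$. The passes agree before row $i$ and use the same $w_i$. If $a_i=0$, they agree throughout. Otherwise condition on the earlier rows and on $w_i$.

The output $d_i$ is monotone in $\rho_i$, so $\mathbb E|d_i-d_i'|=h$. A nonzero difference is at least $w_i$, so $\Pr(d_i\ne d_i')\le h/w_i\le\beta a_ih$.

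For each $\sigma$, the two update coefficients differ by at most $(2+\eta)h$ in expected absolute value. The remaining masses agree. By Lemma 2, (7), and (3), the expected number of later differences is at most $2\beta(2+\eta)a_ih/(1-\gamma)\le5\beta a_ih$. Now use $\mathbb Ea_i\le2Q_{ii}/\eta$.

(iii) Again assume that only coordinate $i$ changes. The passes agree unless $\pi_i<1/w_i\le\pi_i'$. On that event, row $i$ contributes $Q_{ii}\le1/w_i$.

Given the earlier rows and $w_i$, we have $\mathbb E|d_i-d_i'|\le2$. Since $Q_{jj}\le\min\{1,\pi_j\}$, Lemma 2, (7), and (3) bound the expected later contribution by

$$\frac{4\beta a_i}{1-\gamma}\le\frac{4\beta\gamma}{(1-\gamma)w_i}.$$

The total is at most $\beta/w_i$. The density of $1/w_i$ at $y$ is at most $1/(\lambda y)$, so the expectation is at most $\beta(\pi_i'-\pi_i)/\lambda$. □

## C PROOF OF THEOREM 1

**Part (a).** In a pass $k\ge1$, a flagged row has $d_i^{(k)}-\theta_i^{(k)}=0$. An unflagged row with nonzero output has $\xi_i^{(k)}\ge1-1/w_i\ge1-A\tau_i$, so it lies in $B(\tau)$. This proves nonnegativity and the support claim. Next,

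$$D-I=\operatorname{diag}\Big(\frac1m\sum_{k=1}^m(d^{(k)}-\mathbf 1)+(d^{(0)}-\rho)-(\bar\theta-\rho)\Big),$$

and $0\le\bar\theta_i-\rho_i\le2\eta$. After conjugation by $Q^{1/2}$, each of the three terms has norm at most $2\eta$, the first two by Lemma 1. Their sum has norm at most $\varepsilon$. Each term also has nonpositive expectation, so $\mathbb ED\preceq I$.

**Part (b).** A union bound over the passes gives $\mathbb E|B(\tau)\triangle B(\tau')|\le mA\|\tau-\tau'\|_1$, and $m\le2n/\eta$. Since $\xi_i^{(k)}<1$, the set $B(0)$ is empty.

**Part (c).** If $Q=0$, every output vanishes. For any admissible input with $\tau_i>0$, Lemma 1 and Markov's inequality give

$$\Pr(\theta_i^{(k)}=1)\le\Pr(\beta a_i>A\tau_i)\le\frac{2\beta}{\eta A}=\frac\eta2 .$$

A row with $\tau_i=0$ is never flagged. The passes are independent, so for each $k$,

$$\Pr\Big(\sum_{l\ne k}\theta_i^{(l)}>2\eta m-1\Big)\le e^{1-2\eta m}\Big(1+\frac{(e-1)\eta}2\Big)^m\le e^{1-n}. \tag{12}$$

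In particular, $\mathbb E\rho_i\le e^{1-n}$.

Now compare two admissible inputs. Let $E_{i,k}$ be the event that the inequality inside the probability in (12) holds for at least one of them. If $\rho_i\ne\rho_i'$, then one of the two is positive, so $E_{i,k}$ holds for every $k$. Therefore

$$|\rho_i-\rho_i'|\le\frac1m\sum_k|\theta_i^{(k)}-\theta_i'^{(k)}|\,\mathbf 1_{E_{i,k}}.$$

The event $E_{i,k}$ does not depend on the seed of pass $k$. It follows that

$$\mathbb E|\rho_i-\rho_i'|\le2e^{1-n}\,\mathbb E|\theta_i^{(1)}-\theta_i'^{(1)}|. \tag{13}$$

Suppose first that $\tau=\tau'$. Condition on the first $m$ passes, and change the input of the last pass from $(Q,\rho)$ to $(Q',\rho)$ and then to $(Q',\rho')$. Lemma 3(i) and (ii) give

$$\mathbb E|T\triangle T'|\le4\beta e^{1-n}\|Q-Q'\|_1+\frac{12\beta}\eta\sum_iQ'_{ii}\,\mathbb E|\rho_i-\rho_i'|. \tag{14}$$

Since $Q'_{ii}\le\min\{1,A\tau_i\}$, Lemma 3(i) and the flag bound in Appendix B.2 give

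$$\sum_iQ'_{ii}\,\mathbb E|\theta_i^{(1)}-\theta_i'^{(1)}|\le4\beta\|Q-Q'\|_1.$$

With (13), the right side of (14) is $O(\beta^2/\eta)\,e^{-n}\|Q-Q'\|_1$.

Suppose next that $Q=Q'$ and $\tau\le\tau'$. Only the second term of (14) is present. By (13) and Lemma 3(iii), it is $O(A\beta^2/\eta)\,e^{-n}\|\tau-\tau'\|_1$.

In general, let $\tau^*$ be the coordinatewise maximum of $\tau$ and $\tau'$. Apply these two cases along the chain $(Q,\tau)$, $(Q,\tau^*)$, $(Q',\tau^*)$, $(Q',\tau')$. All constants are $e^{O(1/\varepsilon)}$. □

## D PROOF OF THEOREM 2

Use independent seeds for different modes. We first treat one mode and drop its index. Take $\varepsilon=1/2$, let $C_0\ge1$ be the constant of Theorem 1, and set

$$c=\frac1{24C_0},\qquad n=\Big\lfloor\frac L{12C_0\kappa}\Big\rfloor\ge\frac{cL}\kappa\ge\log(2J).$$

**One attempt.** Run Algorithm 2 on every $(P_j,\tau)$ with the same seed. Using additional shared uniform variables $\chi_i$, let $B_0=\{i:\chi_i<p_i\}$, where $p_i=\min\{1,n\tau_i\}$. Put

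$$S=B_0\cup B(\tau)\cup\bigcup_jT(P_j,\tau).$$

Since $\operatorname{tr}P_j\le\kappa$ and $Je^{-n}\le1$, Theorem 1 gives $\mathbb E|S|\le3C_0n\kappa\le L/4$. For two tasks, it gives

$$h:=\mathbb E|S\triangle S'|\le3C_0n\|\tau-\tau'\|_1+C_0e^{-n}\sum_j\|P_j-P_j'\|_1 .$$

The set $S$ does not depend on the ordering of the scenarios.

**The hard budget.** Give the attempt an independent threshold, uniform on $[L/2,L]$, and accept it if $|S|$ is at most that threshold. Return the first accepted attempt in an independent sequence shared by all tasks. By Markov's inequality, each attempt succeeds with probability at least $1/2$.

For two tasks, consider the first attempt accepted by either. An attempt accepted by both contributes at most $h$ to the expected distance. An attempt is accepted by exactly one task with probability at most $2h/L$, and the final distance is then at most $2L$. Both reject with probability at most $1/2$. The expected final distance is thus at most $2(h+4h)=10h$. This proves (c).

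**Conditioning.** Let $U$ be an orthonormal basis for the range of $P=P_j$. Theorem 1(a) gives $\frac12I\preceq U^\top DU\preceq\frac32I$ in every attempt. Taking Kronecker products proves (a).

**Reconstruction.** In one attempt, let $W=U(U^\top DU)^{-1}U^\top D$. Let $D_0$ be diagonal, with entries $1/p_i$ on $B_0$ and zero elsewhere. The estimator

$$\mathcal E=W+PD_0(I-W)$$

reads only $S$, takes values in the range of $P$, and satisfies $\mathcal E-P=P(D_0-I)(I-W)$.

For a fixed $f$, put $g=(I-P)f$. The map $W$ is an orthogonal projection for the seminorm defined by $D$. Hence $\|Wg\|^2\le2g^\top Dg$, and

$$\mathbb E\|(I-W)f\|^2=\|g\|^2+\mathbb E\|Wg\|^2\le3\|g\|^2 .$$

For fixed $v$, we also have

$$\mathbb E\|P(D_0-I)v\|^2=\sum_{i:\,p_i>0}(1/p_i-1)P_{ii}v_i^2\le\|v\|^2/n.$$

The matrices $D_0$ and $W$ are independent within an attempt. Conditioning on acceptance multiplies a nonnegative expectation by at most $2$. Restoring the mode index, the returned estimator therefore has the form $\mathcal E_r=P_r+V_r$, where

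$$\mathbb EV_r^\top V_r\preceq\delta_r(I-P_r),\qquad\delta_r=6/n_r=O(\kappa_r/L_r).$$

Set $\widehat F=(\bigotimes_r\mathcal E_r)F$. For $\Omega\subseteq[R]$, obtain $F_\Omega$ from $F$ by applying $I-P_r$ in the modes of $\Omega$ and $P_r$ in the others. These tensors are orthogonal and sum to $F$.

Expand the Kronecker product. By independence across modes, the term with $V_r$ in exactly the modes of $\Omega$ has mean square at most $\|F_\Omega\|^2\prod_{r\in\Omega}\delta_r$. The Minkowski and Cauchy-Schwarz inequalities give

$$\mathbb E\|\widehat F-F_\varnothing\|^2\le\Big(\prod_r(1+\delta_r)-1\Big)\|F-F_\varnothing\|^2 .$$

Since $F_\varnothing=P_{s,j}F$ and $\widehat F$ lies in the model space, the Pythagorean identity proves (b). □

## E PROOF OF THEOREM 3

**Part (a).** At each step, draw an independent uniform partition of $[N]$ into $K$ equal classes. Let $P_s$ project onto the span of their indicators. All leverage scores equal $K/N$, and $S_s$ must meet every class. Given $S_{s-1}$, a particular class misses it with probability

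$$\prod_{l=0}^{|S_{s-1}|-1}\Big(1-\frac{N/K}{N-l}\Big)\ge(1-2/K)^L\ge16^{-L/K}.$$

Here we used $1-x\ge4^{-x}$ on $[0,1/2]$. Each missed class requires a new sensor.

**Part (b).** Let $q=\lceil1/\delta\rceil$. Form $M\ge4\delta L/K$ disjoint groups of rows, each with $K$ blocks of size $q$. At each step, choose a group uniformly and independently, and let $P_s$ project onto the span of its block indicators.

Fix the task sequence. Let $l_k$ count the selected rows in block $k$ of the current group, and let $l=\sum_kl_k$. The error guarantee forces exact reconstruction of each block indicator almost surely. Thus, if the estimate on block $k$ is $\sum_{i\in S_s}\alpha_if_i$, the coefficients in that block sum to one. Their squares then sum to at least $1/l_k$.

Let $f$ be standard Gaussian on the current group and zero elsewhere. Averaged over $f$, block $k$ contributes at least $q/l_k-1$ to $\|\widehat f-P_sf\|^2$. Also $\mathbb E\|f-P_sf\|^2=K(q-1)$. By convexity and the error guarantee,

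$$\frac{qK^2}{\mathbb El}-K\le\delta K(q-1),\qquad\text{so}\qquad\mathbb El\ge\frac K{2\delta}.$$

On average over the random tasks, $S_{s-1}$ has at most $L/M\le K/(4\delta)$ rows in the new group. Subtracting proves the claim.

**Part (c).** Split $[N]$ into $K$ blocks of size $q=N/K>L$, and put $S_0=\varnothing$. Let $P_s$ project onto the span of the $K$ vectors that indicate, in each block, the rows outside $S_{s-1}$. Each of these vectors is nonzero and vanishes on $S_{s-1}$, so $K$ new sensors are required.

Let $t_k$ be the total number of rows that $S_{s-1}$ and $S_{s-2}$ have in block $k$, so that $\sum_kt_k\le2L$. The angle between the consecutive indicators in that block has cosine at least $1-t_k/q$. Its squared sine is therefore at most $2t_k/q$. Summing over blocks gives

$$\|P_s-P_{s-1}\|_1\le2\sum_k\sqrt{2t_k/q}\le4K\sqrt{L/N}.\qquad□$$
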